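\documentclass[a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\def\eps{\varepsilon}
\newcommand\A{{\mathcal A}}
\newcommand\Sc{{\mathcal S}}
\newcommand\Y{{\mathcal Y}}
\newcommand\Q{{\mathbb Q}}
\newcommand\FF{{\mathbb F}}
\newcommand\dt{\preccurlyeq}
\newcommand\Ing{\mathop{\mathrm{Ing}}\nolimits}

\title{Entropy-sticky polymatroids of characteristic zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An almost entropic polymatroid is entropy-sticky if any two of its almost
entropic extensions have an almost entropic amalgam. We determine, on ground
sets of every size, which conic combinations of polymatroids representable in
characteristic zero are entropy-sticky. They are the ones whose information
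diagram is non-negative and avoids two covering patterns. In particular, the
entropic version of the sticky polymatroid conjecture fails in both
directions. For the remaining almost entropic polymatroids we prove a
necessary condition.
\end{abstract}

\section{Introduction}

An \emph{amalgam} of two extensions of a polymatroid is a common extension of
both, and the polymatroid is called \emph{sticky} when an amalgam always
exists. Poljak and Turz\'{\i}k \cite{poljak-turzik} conjectured that a matroid
is sticky exactly when all pairs of its flats are modular; see
\cite{bachem,bonin,hoch-wilhelmi} for later work. Csirmaz
\cite{one-adhesive} made the same conjecture for polymatroids. In \cite{five}
he verified it on at most five elements, by writing the polymatroid as a conic
combination and ruling out the possible constituents.

Gluing of polymatroids is studied mainly because of its role in information
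theory. Two distributions with a common marginal can always be glued. This is
the source of the known non-Shannon inequalities, and it led Mat\'u\v s to the
notion of adhesivity \cite{fmadhe}. When only the \emph{entropies} of the two
marginals agree, gluing may be impossible even asymptotically
\cite[Example 13]{one-adhesive}. Limits of entropy functions are called
\emph{almost entropic}, and for them the sticky problem reads as follows.

\begin{itemize}
\item[$(*)$]\itshape
Which almost entropic polymatroids have the property that any two of their
almost entropic extensions have an almost entropic amalgam?
\end{itemize}

We call these polymatroids \emph{entropy-sticky}. Both the extensions and the
amalgam are restricted in $(*)$, so the question is different from the sticky
polymatroid conjecture, which we neither use nor decide.

For a non-empty subset $A$ of the ground set $N$, let $r_A(I)$ be $1$ if $I$
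meets $A$, and $0$ otherwise. Every rank function on $N$ has a unique
expansion
$$
   f=\sum\nolimits_A \lambda_A\, r_A .
$$
The coefficients are the entries of the information diagram of $f$
\cite{yeung}. The polymatroid is \emph{normal} if none of them is negative,
and then its \emph{support} is $\A=\{A:\lambda_A>0\}$. We call $f$
\emph{thin} if it is normal and its support satisfies two conditions.
\begin{itemize}
\item[(T1)] If $A,B,C\in\A$ and $C\subseteq A\cup B$, then $C\subseteq A$ or
$C\subseteq B$.
\item[(T2)] Every $U\subseteq N$ with $|U|\ge2$ has two distinct elements
which do not lie together in any $A\in\A$ with $A\subsetneq U$.
\end{itemize}

A polymatroid is \emph{of characteristic zero} if it is a conic combination of
polymatroids linearly representable over fields of characteristic zero. This
class contains all normal polymatroids and all graphic and real matroids. On
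at most five elements it contains every conic combination of linearly
representable polymatroids, whatever the fields. An almost entropic $h$ is a
\emph{summand} of $f$ if $f-h$ is almost entropic, too.

\begin{theorem}\label{thm:main}
Thin polymatroids are entropy-sticky. Conversely, if $f$ is entropy-sticky,
then all of its summands of characteristic zero are thin. In particular, a
polymatroid of characteristic zero is entropy-sticky if and only if it is
thin.
\end{theorem}

Thus modularity of flats is neither necessary nor sufficient in $(*)$. The
polymatroid $r_a+r_b+r_c+r_{abc}$ is thin, although its flats $a$ and $b$ form
a non-modular pair. The three-point line $U_{2,3}$ is a modular matroid, but
it has $\lambda_{abc}=-1$, so it is not entropy-sticky.

The same conditions answer another question: when do the entropies force the
regions of the information diagram to exist as separate variables? Say that an
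extension \emph{splits} $f$ if it has independent elements $w_A$, one for each
non-empty $A\subseteq N$, such that every $i\in N$ has the same closure as
$\{w_A:i\in A\}$. No representability assumption is needed here.

\begin{theorem}\label{thm:split}
An almost entropic polymatroid $f$ is thin if and only if each of its almost
entropic extensions has a further almost entropic extension which splits $f$.
\end{theorem}

For the support $\{a,b,c,abc\}$ splitting is the known extraction of the
mutual information of a triple \cite{mmrv,romashchenko}, and that result is
the starting point of our proofs. The necessity of (T1) rests on the fact that
common information implies the Ingleton inequality \cite{hrsv}; compare the
two-element case in \cite[Theorem 17]{one-adhesive}. The necessity of (T2)
generalizes \cite[Example 13]{one-adhesive}. Non-normal summands are excluded
by showing that almost entropic polymatroids keep different characteristics
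apart. Mat\'u\v s \cite{partitions} recovered groups from exact entropic
representations of matroids. The work closest to this part of the argument is
Yashfe's Desargues theorem for almost entropic polymatroids \cite{yashfe}.

Outside characteristic zero, Theorem \ref{thm:main} gives only a necessary
condition. It excludes every interior point of the almost entropic cone on two
or more elements, but it does not decide, for example, whether the Fano
matroid is entropy-sticky.

\smallskip

Ground sets are finite, and a polymatroid is identified with its rank
function. Juxtaposition denotes union. For not necessarily disjoint sets we
write $g(X|Y)=g(XY)-g(Y)$,
$$
  g(X,Y|Z)=g(XZ)+g(YZ)-g(XYZ)-g(Z),
$$
and $g(X,Y)=g(X,Y|\emptyset)$.

Section \ref{sec:definition} collects the facts we need on common information
and on almost entropic polymatroids. Section \ref{sec:thin} shows that thin
polymatroids split and are entropy-sticky. The lemmas of Section
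\ref{sec:main-lemmas} exclude three kinds of summands. Section \ref{sec:final}
derives the two theorems and spells out the result for small ground sets.

\section{Definitions}\label{sec:definition}

A \emph{polymatroid} on $E$ is a monotone submodular function $g$ on the
subsets of $E$ with $g(\emptyset)=0$. An \emph{extension} is a polymatroid on
a larger set which agrees with $g$ on the subsets of $E$. When two extensions
are amalgamated, their new elements are taken to be disjoint. A polymatroid is
\emph{representable} over a field if its elements can be mapped to subspaces
of a vector space so that ranks are the dimensions of the spans.

\subsection{Common information}

Write $X\dt Y$, and say that $Y$ \emph{determines} $X$, if $g(X|Y)=0$. Sets
which determine each other are \emph{equivalent}, $X\sim Y$; they are
interchangeable in every rank expression. The quantity $g(X,Y|Z)$ is monotone
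in $X$ and in $Y$ with respect to $\dt$. Sets are \emph{independent} if the
rank of their union is the sum of their ranks.

The set $W$ is a \emph{common information} of $X$ and $Y$ if $W\dt X$,
$W\dt Y$, and $g(W)=g(X,Y)$. Given the first two conditions, $g(W)\le g(X,Y)$
always holds, and equality means $g(X,Y|W)=0$. If $V\dt X$ and $V\dt Y$, then
$g(V|W)\le g(X,Y|W)$. Hence a common information $W$ satisfies
\begin{equation}\label{eq:glb}
   V\dt X \text{ and } V\dt Y \quad\Longleftrightarrow\quad V\dt W,
\end{equation}
and this remains true in every extension.

\subsection{Almost entropic polymatroids}

Finite-valued random variables $(\xi_i)_{i\in E}$ define the \emph{entropic}
polymatroid $I\mapsto \mathbf H(\xi_I)$. Pointwise limits of these are the
almost entropic polymatroids. On a fixed ground set they form a closed convex
cone \cite{zhang-yeung}, which contains every polymatroid representable over a
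finite field \cite{hrsv}. The class is closed under restrictions and direct
sums. We also use the following known closure properties; see \cite{fmadhe}
for (iii), and \cite{convolution} for the others.

\begin{proposition}\label{prop:closure}
Let $g$ be almost entropic on $E$, and let $K,S\subseteq E$ be disjoint.
\begin{itemize}
\item[(i)] The extension by a new element equivalent to $K$ is almost
entropic.
\item[(ii)] The \emph{contraction} $X\mapsto g(X|K)$ is almost entropic.
\item[(iii)] There is an almost entropic extension by a \emph{copy} $S'$ of
$S$ over $K$: the natural bijection $KS\to KS'$ preserves ranks, and
$g(S',E|K)=0$.
\item[(iv)] For $t\ge0$ the \emph{principal extension on $K$ with value $t$},
given by $g(wX)=\min\{g(X)+t,\,g(KX)\}$ for $X\subseteq E$, is almost
entropic.
\end{itemize}
\end{proposition}

A polymatroid representable in characteristic zero is representable over a
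number field, so a multiple of it is representable over $\Q$. For a subspace
$S\subseteq\Q^d$ and a prime $p$, let $S^p\subseteq\FF_p^d$ be the reduction
of $S\cap\mathbb Z^d$ modulo $p$. Then $\dim S^p=\dim S$, and for fixed $S$ and
$T$,
\begin{equation}\label{eq:modp}
  (S+T)^p=S^p+T^p,\qquad (S\cap T)^p=S^p\cap T^p
\end{equation}
for all but finitely many $p$. Consequently polymatroids of characteristic
zero are almost entropic.

\smallskip

Let $f=g+h$ on $N$, where $g$ is almost entropic. Suppose that an almost
entropic polymatroid $h'$ has subsets $H_i$, $i\in N$, with
$h'(\bigcup_{i\in I}H_i)=h(I)$ for all $I\subseteq N$. Take the direct sum of
$h'$ and of $g$, the latter placed on a new set $N^\circ=\{i^\circ:i\in N\}$.
Then add each $i\in N$ as an element equivalent to $i^\circ H_i$. The result
is an almost entropic extension of $f$, which we call the \emph{sum extension}
built from $h'$.

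\subsection{Extracting common information}

The next statement goes back to \cite{mmrv,romashchenko}. The short proof uses
a construction from \cite{convolution}.

\begin{proposition}\label{prop:triple}
Suppose $g$ is almost entropic and
$$
   g(X,Y|Z)=g(X,Z|Y)=g(Y,Z|X)=0 .
$$
Then some element of an almost entropic extension is a common information of
$X$ and $Y$.
\end{proposition}
\begin{proof}
Add an element equivalent to $Z$, and let $w$ be a copy of it over $XY$. The
rank of $w$ given all other elements is $s=g(Z|XY)$. Take the principal
extension on $w$ with value $s$, and contract the new element. This lowers the
rank of the sets containing $w$ by $s$ and leaves the other ranks unchanged.
In the resulting extension $g(wS)=g(ZS)-s$ for $S\subseteq XY$. Thus
$g(w|X)=g(Y,Z|X)=0$, and similarly $g(w|Y)=0$. Finally,
$g(w)=g(Z,XY)=g(Z,X)=g(X,Y)$.
\end{proof}

\begin{claim}\label{claim:meets}
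Let $\Y$ be a family of sets in an almost entropic polymatroid, any two of
which have a common information. In some almost entropic extension there are
sets $Y_D$ for all non-empty $D\subseteq\Y$ such that $Y_{\{Y\}}=Y$, and
$Y_{D\cup D'}$ is a common information of $Y_D$ and $Y_{D'}$.
\end{claim}
\begin{proof}
Suppose first that $X_1,X_2,X_3$ have pairwise common informations $X_{12}$,
$X_{13}$, $X_{23}$. Then
\begin{align*}
  g(X_{12},X_{23}|X_{13})&\le g(X_{12},X_3|X_{13})\\
     &\le g(X_1,X_3|X_{13})=0 .
\end{align*}
By symmetry Proposition \ref{prop:triple} applies to $X_{12},X_{13},X_{23}$,
and gives a common information $w$ of $X_{12}$ and $X_{13}$. The display also
shows $g(X_{12},X_3)=g(X_{12},X_{13})$. So $w$ is a common information of
$X_{12}$ and $X_3$.

Now start from the sets $Y_{\{Y\}}$. While $Y_D$ and $Y_{D'}$ are defined but
$Y_{D\cup D'}$ is not, define the latter as their common information. By the
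previous paragraph, after further extensions any two of the sets defined so
far again have a common information. By \eqref{eq:glb}, in every extension
$V\dt Y_D$ holds exactly when $V\dt Y$ for all $Y\in D$. Hence at the end any
common information of $Y_D$ and $Y_{D'}$ is equivalent to $Y_{D\cup D'}$.
\end{proof}

\section{Thin polymatroids}\label{sec:thin}

The three rows and three columns of a $3\times3$ grid form the support of a
thin polymatroid on nine elements. For the $2\times2$ grid (T1) fails. The
seven lines of the Fano plane satisfy (T1) but not (T2).

Gluing over a thin polymatroid will be reduced to gluing over independent
elements, so we begin with that case.

\begin{claim}\label{claim:free}
A polymatroid whose elements are independent is entropy-sticky.
\end{claim}
\begin{proof}
Let the polymatroid be $f$ on $W$, and let $g_1$, $g_2$ be almost entropic
extensions on $WE_1$ and $WE_2$. Fix $\eps>0$. Choose two independent systems
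of random variables whose entropies are within $\eps$ of $g_1$ and $g_2$,
respectively, and take $n$ independent repetitions of each.

For $w\in W$ let $G_w$ be a cyclic group of order
$\lceil 2^{n(f(w)+2\eps)}\rceil$. If $n$ is large, then by the source coding
theorem the variable at $w$ in system $k$ has a function $\eta^k_w$, with
values in $G_w$, given which its entropy is at most $\eps n$. Replace the
variable by $\eta^k_w$. The entropies of system $k$, divided by $n$, are still
within $O(\eps)$ of $g_k$. The implied constants depend on $|W|$ only.

Put $T=\eta^1-\eta^2\in G=\prod_w G_w$. The mutual information of $T$ and the
whole first system is
$$
  \mathbf H(T)-\mathbf H(\eta^2)\le\log|G|-\mathbf H(\eta^2)=O(\eps n),
$$
because $f(W)=\sum_w f(w)$. The same bound holds for the second system. So
conditioning on $T$ changes the entropies within either system by
$O(\eps n)$. Given $T$, the variables $\eta^1_w$ and $\eta^2_w$ determine each
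other. Therefore the conditional entropies given $T$, divided by $n$, define
an almost entropic polymatroid on $WE_1E_2$ which is within $O(\eps)$ of $g_k$
on $WE_k$. These polymatroids are bounded, and any limit point as $\eps\to0$
is the required amalgam.
\end{proof}

\begin{claim}\label{claim:split-sticky}
Let $f$ be almost entropic. If each almost entropic extension of $f$ has an
almost entropic extension which splits $f$, then $f$ is normal and
entropy-sticky.
\end{claim}
\begin{proof}
If $g$ splits $f$, then $f=\sum_A g(w_A)\,r_A$. So $f$ is normal and
$g(w_A)=\lambda_A$. Given two extensions of $f$, extend both so that they
split $f$, and delete $N$. The results agree on the independent elements
$w_A$, so Claim \ref{claim:free} gives an almost entropic amalgam over these
elements. Put back each $i\in N$ as an element equivalent to
$\{w_A:i\in A\}$. This polymatroid extends both original extensions.
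\end{proof}

\begin{claim}\label{claim:thin-splits}
If $f$ is thin, then each almost entropic extension of $f$ has an almost
entropic extension which splits $f$.
\end{claim}
\begin{proof}
Let $\A$ be the support of $f$. The successive extensions will all be denoted
by $g$. For $D\subseteq\A$ put $\mu(D)=\sum_{A\in D}\lambda_A$, and for
$U\subseteq N$ put
$$
  K_U=\{A\in\A:A\subseteq U\},\qquad K_U^-=K_U\setminus\{U\}.
$$
Then
\begin{equation}\label{eq:corank}
   f(N{-}U)=f(N)-\mu(K_U).
\end{equation}
Condition (T1) says that $K_{A\cup B}=K_A\cup K_B$ for $A,B\in\A$. Since also
$K_{A\cap B}=K_A\cap K_B$, formula \eqref{eq:corank} shows that
$N{-}(A\cup B)$ is a common information of $N{-}A$ and $N{-}B$. Apply Claim
\ref{claim:meets} to the sets $N{-}A$, $A\in\A$. We index the resulting sets
$Y_D$ by $D\subseteq\A$, and put $Y_\emptyset=N$.

From now on $D$ and $D'$ denote down-sets of $(\A,\subseteq)$. Let
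$\rho(D)=f(N)-g(Y_D)$. We have $g(Y_{D\cup D'})=g(Y_D,Y_{D'})$ and
$Y_DY_{D'}\dt Y_{D\cap D'}$, thus
\begin{equation}\label{eq:submod}
  \rho(D\cup D')+\rho(D\cap D')\le\rho(D)+\rho(D'),
\end{equation}
with equality if and only if $Y_DY_{D'}\sim Y_{D\cap D'}$. Also,
$N{-}U\dt Y_{K_U}$ for every $U$, so by \eqref{eq:corank}
\begin{equation}\label{eq:equiv}
  \rho(K_U)=\mu(K_U)\quad\Longleftrightarrow\quad Y_{K_U}\sim N{-}U .
\end{equation}

We show by induction on $|U|$ that $\rho(D)=\mu(D)$ for all $D\subseteq K_U$.
If $U\in D$, then $D=K_U$ and $Y_D\sim N{-}U$, so \eqref{eq:equiv} applies. It
remains to treat $D\subseteq K_U^-$, and we may assume $|U|\ge2$, as otherwise
$D$ is empty. Let $A$ be a maximal member of a non-empty such $D$. Inequality
\eqref{eq:submod} for $D\setminus\{A\}$ and $K_A$, together with the induction
hypothesis for $A\subsetneq U$, gives
$$
  \rho(D)-\rho(D\setminus\{A\})\le\rho(K_A)-\rho(K_A^-)=\lambda_A .
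$$
So $\mu-\rho$ is non-decreasing on the down-sets contained in $K_U^-$. It is
zero at the empty set, and it suffices to prove that it is zero at $K_U^-$.

By (T2) there are distinct $i,j\in U$ with $K_U^-=K_{U-i}\cup K_{U-j}$. Let
$R=N{-}U$. By induction and \eqref{eq:equiv}, $Y_{K_{U-i}}\sim Ri$ and
$Y_{K_{U-j}}\sim Rj$. Using \eqref{eq:corank},
\begin{align*}
 \rho(K_U^-)&=f(N)-f(Ri)-f(Rj)+f(Rij)\\
   &=\mu(K_{U-i})+\mu(K_{U-j})-\mu(K_{U-ij})\\
   &=\mu(K_U^-).
\end{align*}
This finishes the induction.

Thus $\rho=\mu$ on all down-sets. Then \eqref{eq:submod} is an equality, and
$Y_DY_{D'}\sim Y_{D\cap D'}$. For $A\in\A$ let $Z_A=Y_{D_A}$, where
$D_A=\{B\in\A:B\not\supseteq A\}$. Every $D$ is the intersection of the $D_A$
with $A\notin D$. Hence $Y_D$ is equivalent to the union of these $Z_A$, and
it has rank $\mu(\A\setminus D)$. In particular, the union $Z_A^+$ of the
$Z_B$ with $B\supsetneq A$ satisfies $Z_A^+\dt Z_A$ and
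$g(Z_A|Z_A^+)=\lambda_A$.

For each $A\in\A$ add $w_A$ by the principal extension on $Z_A$ with value
$\lambda_A$. Then $Z_A\sim w_AZ_A^+$, and downward induction gives
$Z_A\sim\{w_B:B\supseteq A\}$. So $Y_D\sim\{w_A:A\notin D\}$. The case
$D=\emptyset$ shows that the $w_A$ have total rank $\mu(\A)$, so they are
independent. The case $D=K_{N-i}$, with \eqref{eq:equiv}, shows
$i\sim\{w_A:i\in A\}$. For $A\notin\A$ let $w_A$ be a loop.
\end{proof}

\section{Main lemmas}\label{sec:main-lemmas}

As in \cite{five}, we exclude constituents one at a time. A summand can be
realized in several ways, and each realization gives an extension of $f$. An
amalgam need not identify the parts of these extensions which come from the
summand, and nothing is known about the rest of $f$. In the first two lemmas
we deal with this by optimizing over all extensions of the rest.

\begin{lemma}\label{lemma:T1}
Suppose $C\subseteq A\cup B$, $C\not\subseteq A$, and $C\not\subseteq B$. If
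$\eps(r_A+r_B+r_C)$ is a summand of $f$ for some $\eps>0$, then $f$ is not
entropy-sticky.
\end{lemma}
\begin{proof}
Pick $i\in C{-}B$ and $j\in C{-}A$; then $i\in A$ and $j\in B$. Consider the
Ingleton expression
$$
 \Ing_g(i,j)=g(i,j|c)+g(i,j|d)+g(c,d)-g(i,j).
$$
For an almost entropic $g$ on $N$, let $\iota(g)$ be the infimum of this
expression over the almost entropic extensions of $g$ by two elements $c,d$.
It is finite. Extensions can be added, so
$\iota(g+h)\le\iota(g)+\iota(h)$.

Let $c,d$ be independent uniform bits, $a=\max(c,d)$, and $b=\min(c,d)$. This
is a standard example violating the Ingleton inequality, see
\cite{convolution}: the first three terms of $\Ing(a,b)$ vanish, while $a$ and
$b$ have mutual information $u>0$. Let $s=\mathbf H(a|b)=\mathbf H(b|a)$. Add
$\alpha$ by the principal extension on $a$, and then $\beta$ by the principal
extension on $b$, both with value $s$. Now $\alpha\dt a$ and $\beta\dt b$; the
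elements $\alpha,\beta$ are independent of rank $s$; and $a\beta$, $b\alpha$,
$ab$ all have rank $2s+u$. So on $\alpha,\beta,a,b$ the ranks are the same as
if $a\sim\alpha\gamma$ and $b\sim\beta\gamma$ for a third independent element
$\gamma$ of rank $u$.

Give $\alpha$ to the elements of $A$, $\beta$ to those of $B$, $a$ to those of
$C\cap A$, and $b$ to those of $C\cap B$. The polymatroid obtained on $N$ is
$sr_A+sr_B+ur_C$, and $i\sim a$, $j\sim b$. A small positive multiple $h$ of
it is a summand of $f$, and $\iota(h)<0$. With $g=f-h$ we get
$\iota(f)<\iota(g)$. So $f$ has an almost entropic extension by $c,d$ in which
$\Ing(i,j)<\iota(g)$.

The second extension is the sum extension of $g+h$ in which $h$ is realized by
three independent elements $w_A,w_B,w_C$. Here $i\sim i^\circ w_Aw$ and
$j\sim j^\circ w_Bw$, where $w=w_C$. Suppose $F$ is an almost entropic amalgam
of the two extensions. Then
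\begin{align*}
  F(i,j)&=F(w)+F(i^\circ,j^\circ|w),\\
  F(i,j|c)&\ge F(w|c)+F(i^\circ,j^\circ|cw),
\end{align*}
and the same inequality holds for $d$. As $F(cd)\le F(cdw)$, also
$$
  F(w|c)+F(w|d)+F(c,d)\ge F(w)+F(c,d|w).
$$
Together these give $\Ing_F(i,j)\ge\Ing_{F'}(i^\circ,j^\circ)$, where $F'$ is
the contraction of $F$ by $w$. But $F'$ is almost entropic and equals $g$ on
$N^\circ$. So the right hand side is at least $\iota(g)$, a contradiction.
\end{proof}

\begin{lemma}\label{lemma:T2}
Let $U\subseteq N$, $|U|\ge2$, and let $\Sc$ be a family of non-empty proper
subsets of $U$ such that any two elements of $U$ lie in a common member. If
$h=\eps\sum_{A\in\Sc}r_A$ is a summand of $f$ for some $\eps>0$, then $f$ is
not entropy-sticky.
\end{lemma}
\begin{proof}
Put $R=N{-}U$. For an almost entropic $g$ on $N$, let $\kappa(g)$ be the
supremum of $g(w|R)$ over the almost entropic extensions in which $w\dt Ri$
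for every $i\in U$. It is finite, and $\kappa(g+h)\ge\kappa(g)+\kappa(h)$.

Take a binary vector space with basis $\mathbf e$ and $\mathbf e_A$,
$A\in\Sc$. Assign the zero subspace to the elements of $R$. To $i\in U$ assign
the span of $\mathbf e$ and of all $\mathbf e_A+\mathbf e_B$ with
$i\in A\cap B$. The families $\{A\in\Sc:i\in A\}$, $i\in U$, pairwise
intersect. Hence the span of a non-empty $I\subseteq U$ is generated by
$\mathbf e$ and by all $\mathbf e_A+\mathbf e_B$ where $A$ and $B$ meet $I$.
Its dimension is the number of members of $\Sc$ meeting $I$. Thus we have a
representation of $h/\eps$, and the vector $\mathbf e$ shows
$\kappa(h)\ge\eps$. With $g=f-h$, it follows that $f$ has an almost entropic
extension in which $w\dt Ri$ for all $i\in U$, and the rank of $w$ given $R$
exceeds $\kappa(g)$.

The second extension is the sum extension in which $h$ is realized by
independent elements $W=\{w_A:A\in\Sc\}$. Note that $R\sim R^\circ$ there.
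Suppose $F$ is an almost entropic amalgam. For each $i\in U$ the element $w$
is determined by $N^\circ\cup\{w_A:i\in A\}$. No member of $\Sc$ contains $U$,
so independence and repeated use of \eqref{eq:glb} give $w\dt N^\circ$. As
$N^\circ$ is independent of $W$,
$$
   F(w|R)=F(w|R^\circ)=F(w|R^\circ W).
$$
The contraction of $F$ by $W$ equals $g$ on $N^\circ$, and it satisfies
$w\dt R^\circ i^\circ$ for all $i\in U$. So the last value is at most
$\kappa(g)$, a contradiction.
\end{proof}

The remaining obstruction cannot be seen from the polymatroid axioms, as it
applies to the sticky matroid $U_{2,3}$. Fix $t>0$. For a prime $p$ consider
the vector space over $\FF_p$ with basis $x,y,u_1,u_2,u_3$. A \emph{$p$-frame
over the set $B$} in a polymatroid $g$ consists of an element $[v]_p$ for each
vector $v$, such that
\begin{itemize}
\item[(F1)] $g([v]_p)\le t$ and $[v+v']_p\dt[v]_p[v']_p$ for all $v,v'$;
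\item[(F2)] $[x]_p[y]_p\dt B$ and $g([u_1]_p[u_2]_p[u_3]_p\,|\,B)=3t$.
\end{itemize}
By (F1), the elements belonging to some vectors determine the element
belonging to any linear combination of them. A frame over $B$ remains one
after contracting a set determined by $B$.

The next lemma is the almost entropic counterpart of the fact that every
homomorphism from a group of exponent $q$ to a group of exponent $p$ is
trivial.

\begin{lemma}\label{lemma:frames}
Let $p\ne q$ be primes, and let the almost entropic polymatroid $g$ contain a
$p$-frame and a $q$-frame over the same set. Suppose $g([x]_q[y]_q)=2t$, and
$$
   [v]_p\dt[v]_q\quad\text{for } v=x,\;y,\;x+y .
$$
Then $g([x]_p)=0$.
\end{lemma}
\begin{proof}
\emph{Step 1: two copies of $x$.}
Adding equivalent elements, we may assume that all elements of the two frames
are distinct. Both are frames over $B=[x]_q[y]_q[x+y]_q$. Replace the
$p$-frame by a copy of it over $B$; this affects neither the hypotheses nor
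$g([x]_p)$. Now the set $U$ of the six elements $[u_k]_p$, $[u_k]_q$ satisfies
$g(U|B)=6t$.

Let $K$ consist of the elements of both frames whose vectors are in the span
of $y,u_1,u_2,u_3$. Then $K\sim[y]_qU$, so $g(K)=7t$ and $g([x]_q|K)=t$. Take
a copy of all the other elements of the two frames over $K$. We write $x_0$
for $x$ in the original elements, and $x_1$ in their copies. The set
$P=[x_0]_q[x_1]_q[y]_q$ has
$$
   g(P)=3t,\qquad g(U|P)=6t .
$$

\emph{Step 2: differences.}
This step applies to either frame, so the subscript is omitted. Let $v$ be
$iy$, $x_0+iy$, or $x_1+iy$, for an integer $i$. Then $[v]\dt P$, and
$P[v+u_k]\sim P[u_k]$. Hence, for $\{k,l,m\}=\{1,2,3\}$,
\begin{equation}\label{eq:mask}
   g([v+u_k])=g\big([v+u_k]\bigm| P[u_l][u_m]\big)=t .
\end{equation}
In particular $s=[v+u_k]$ is independent of $P$, so it can be dropped from
dependencies among sets determined by $P$:
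\begin{equation}\label{eq:drop}
   X\dt Ys \text{ and } XY\dt P\quad\Longrightarrow\quad X\dt Y .
\end{equation}
Indeed, $g(X|Y)=g(X,s|Y)\le g(P,s)=0$.

Fix $c\in\{0,1\}$, and for $k=1,2,3$ let
$$
   L_k=[x_0+cy+u_k]\,[x_1+u_k].
$$
For $k\ne l$, the set $L_l$ together with either element of $L_k$ determines
$[u_k-u_l]$, and therefore the other element of $L_k$. So $g(L_k|L_l)\le t$.
On the other hand $L_lL_m\dt P[u_l][u_m]$, and \eqref{eq:mask} gives
$g(L_k|L_lL_m)\ge t$. Thus
$$
   g(L_k|L_l)=t,\qquad g(L_k,L_m|L_l)=0 .
$$
By Proposition \ref{prop:triple} we can add a common information of $L_1$ and
$L_2$. Denote it by $[d_c]$; it plays the role of $x_0-x_1+cy$. We have
$g(L_1|[d_c])=g(L_1|L_2)=t$, and so $g([d_c])\le t$. Both $P[u_1]$ and
$P[u_2]$ determine $[d_c]$, and $P$ is their common information, so
$[d_c]\dt P$. By \eqref{eq:mask}, each element of $L_1$ has rank $t$ given
$[d_c]$. Consequently any two of
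\begin{equation}\label{eq:masked-line}
   [d_c],\quad [x_0+cy+u_1],\quad [x_1+u_1]
\end{equation}
determine the third.

In the presence of $s=[u_1-iy]$, the last two elements of
\eqref{eq:masked-line} can be replaced by $[x_0+(c+i)y]$ and $[x_1+iy]$,
respectively. Dropping $s$ by \eqref{eq:drop}, we find that for every integer
$i$ any two of
\begin{equation}\label{eq:line}
   [d_c],\quad [x_0+(c+i)y],\quad [x_1+iy]
\end{equation}
determine the third. Using \eqref{eq:masked-line} first with $c=0$ and then
with $c=1$ gives $[d_1]\dt[d_0][y][x_1+u_1]$. So, by \eqref{eq:drop},
\begin{equation}\label{eq:d1}
   [d_1]\dt[d_0][y].
\end{equation}

\begin{table}[!htb]
\begin{center}\begin{tabular}{lll}
$z$ & $X$ & $Y$ \\[3pt]
$[d_0]$ & $[x_0][x_1]$ & $[x_0+y][x_1+y]$ \\[1pt]
$[d_1]$ & $[x_0+y][x_1]$ & $[d_0][y]$ \\[1pt]
$[x_0+(i{+}1)y]$ & $[x_0][y]$ & $[d_1][x_1+iy]$ \\[1pt]
$[x_1+(i{+}1)y]$ & $[x_1][y]$ & $[d_0][x_0+(i{+}1)y]$
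\end{tabular}\end{center}
\caption{The element $z$ is determined by both $X$ and $Y$}\label{table:meets}
\end{table}

\emph{Step 3: comparing the frames.}
By (F1), \eqref{eq:line} and \eqref{eq:d1}, in each row of Table
\ref{table:meets} we have $z\dt X$ and $z\dt Y$, for both frames. In the
$q$-frame $z$ is even a common information of $X$ and $Y$. Indeed, $X$ and $Y$
have rank at most $2t$ and $XY$ determines $P$, so $g(X,Y)\le t$. And
$g(z)\ge t$, because $z$ together with two suitable elements of $P$ determines
$P$.

By \eqref{eq:glb}, in each row $X_p\dt X_q$ and $Y_p\dt Y_q$ imply
$z_p\dt z_q$. The hypothesis holds for both $x_0$ and $x_1$, so the first two
rows give $[d_c]_p\dt[d_c]_q$ for $c=0,1$. The last two rows then give, by
induction on $i\ge0$,
$$
   [x_j+iy]_p\dt[x_j+iy]_q\qquad(j=0,1).
$$
Take $i=p$. The element $[x_0]_p=[x_0+py]_p$ is determined by $[x_0]_q$ and
also by $[x_0+py]_q$. As $p$ is invertible in $\FF_q$, these two elements
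determine $[x_0]_q[y]_q$, which has rank $2t$. So they are independent, and
$g([x_0]_p)=0$.
\end{proof}

\begin{lemma}\label{lemma:normal}
Let $h$ be representable over $\Q$ and not normal. If $\lambda h$ is a summand
of $f$ for some $\lambda>0$, then $f$ is not entropy-sticky.
\end{lemma}
\begin{proof}
Let the subspaces $V_i\subseteq\Q^d$ represent $h$, and consider the lattice
they generate under sum and intersection. Suppose it is distributive. Then it
is finite, and the dimension of a member $S$ is the dimension of the least
member plus a sum of positive weights, one for each join-irreducible
$J\subseteq S$. Such a $J$ lies in $\sum_{i\in I}V_i$ only if it lies in one
of the terms. So $h$ is a conic combination of $r_N$ and of the functions
$r_{\{i:J\subseteq V_i\}}$, contrary to the assumption.

The lattice is therefore modular and not distributive, so it contains a
diamond \cite{birkhoff}. That is, it has distinct members $X,Y,Z$ whose
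pairwise sums are equal, and whose pairwise intersections are the same
subspace $W$. Let $\tau>0$ be the common dimension of $X/W$, $Y/W$, $Z/W$, and
put $t=\lambda\tau$. Let $\Sc$ be a finite list of subspaces which starts with
the $V_i$ and contains $X,Y,Z,W$, and in which each later entry is the sum or
the intersection of two earlier ones.

Take a prime $p$ so large that \eqref{eq:modp} holds for all pairs from $\Sc$
and the $V_i^p$ represent $h$. Then $X^p,Y^p,Z^p$ form a diamond over $W^p$.
Choose a basis of $Z^p$ modulo $W^p$, and write each of its vectors as the sum
of a vector from $X^p$ and one from $Y^p$. This gives linear maps
$x,y:\FF_p^\tau\to\FF_p^d$ such that the images of $x$, $y$ and $x+y$ are
complements of $W^p$ in $X^p$, $Y^p$ and $Z^p$, respectively. Add $3\tau$ new
coordinates, and let $u_1,u_2,u_3$ map $\FF_p^\tau$ onto three disjoint blocks
of them. For a linear combination $v$ of these five maps let $[v]_p$ be its
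image.

The subspaces $S^p$, $S\in\Sc$, and $[v]_p$, with dimensions multiplied by
$\lambda$, form an almost entropic polymatroid realizing $\lambda h$. Let
$f_p$ be the sum extension of $f$ built from it, and let $N^\circ_p$ be the
part which carries $f-\lambda h$. In $f_p$ the elements $[v]_p$ form a
$p$-frame over $N$. The set $C_p=N^\circ_pW^p$ is determined by $N$, and
\begin{equation}\label{eq:layer}
   f_p([x]_p|C_p)=t,\qquad f_p([x]_p[y]_p|C_p)=2t .
\end{equation}

Suppose $f$ is entropy-sticky, and choose $m>f(N)/t$ such primes. An almost
entropic amalgam is again an almost entropic extension of $f$. So, by
induction, the $m$ extensions $f_p$ have a common almost entropic extension
$F$. For any two of the primes, $p\ne q$, we claim that in $F$
\begin{equation}\label{eq:below}
   S^p\dt N^\circ_q\,S^q\qquad\text{for all } S\in\Sc .
\end{equation}
For $S=V_i$ this holds as $V_i^p\dt i\dt N_q^\circ V_i^q$. It clearly passes
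to sums. It passes to intersections by \eqref{eq:glb}, since
$N_q^\circ(S\cap T)^q$ is a common information of $N_q^\circ S^q$ and
$N_q^\circ T^q$.

Contract $C_q$. By \eqref{eq:below} for $X$, $Y$ and $Z$, the contraction
satisfies $[v]_p\dt[v]_q$ for $v=x,y,x+y$. In view of \eqref{eq:layer}, Lemma
\ref{lemma:frames} applies, and shows that $[x]_p\dt C_q$ in $F$. Thus $C_q$
determines all the $[x]_p$ with $p\ne q$. By \eqref{eq:layer} again, each
$[x]_q$ has rank at least $t$ given all the others. These $m$ elements are
determined by $N$, so $f(N)\ge mt$, a contradiction.
\end{proof}

\section{Entropy-sticky polymatroids}\label{sec:final}

\subsection{Arbitrary ground sets}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Thin polymatroids are entropy-sticky by Claims \ref{claim:split-sticky} and
\ref{claim:thin-splits}. Conversely, let $f$ be entropy-sticky, and let $h$ be
a summand of characteristic zero. Write $h$ as a combination, with positive
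coefficients, of polymatroids representable over $\Q$. Each term is a summand
of $f$, so it is normal by Lemma \ref{lemma:normal}. Thus $h$ is normal. If
$\Sc$ is a subfamily of its support, then $\eps\sum_{A\in\Sc}r_A$ is a summand
of $f$ for small $\eps>0$. Now Lemma \ref{lemma:T1} gives (T1), and Lemma
\ref{lemma:T2} gives (T2). The last statement is the case $h=f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
One direction is Claim \ref{claim:thin-splits}. In the other, $f$ is normal
and entropy-sticky by Claim \ref{claim:split-sticky}. Normal polymatroids are
of characteristic zero, so $f$ is thin by Theorem \ref{thm:main}.
\end{proof}

On two or more elements, every interior point of the almost entropic cone has
a summand $\eps(r_a+r_b+r_{ab})$, which is not thin. So entropy-sticky
polymatroids lie on the boundary of the cone.

The coefficients $\lambda_A$ of a matroid are integers. If the matroid is
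normal, then the members of its support are disjoint, and it is thin. Hence a
matroid representable in characteristic zero is entropy-sticky if and only if
it is free apart from loops and parallel elements.

\subsection{Two and three elements}

On $\{a,b\}$ every polymatroid is normal, with coefficients $f(a|b)$, $f(b|a)$
and $f(a,b)$. It is entropy-sticky exactly when one of these is zero.

On $\{a,b,c\}$ the extremal polymatroids are the seven $r_A$ and $U_{2,3}$,
see \cite{five}, so Theorem \ref{thm:main} decides every case. Only
$\lambda_{abc}=f(a,b)-f(a,b|c)$ can be negative. The polymatroid is
entropy-sticky exactly when $\lambda_{abc}\ge0$ and, up to permuting the
elements, its support contains none of
\begin{gather*}
  \{a,b,ab\},\quad \{a,ab,bc\},\quad \{ab,ac,bc\},\\
  \{a,bc,abc\},\quad \{ab,bc,abc\}.
\end{gather*}

For $U_{2,3}$ there are two explicit extensions which cannot be glued.
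Identify three collinear points of the projective space $\mathrm{PG}(4,2)$
with three collinear points of $\mathrm{PG}(4,3)$. The common part is modular,
so these matroids have a matroid amalgam \cite{poljak-turzik}. By Lemma
\ref{lemma:frames}, with $t=1$, they have no almost entropic amalgam.

\subsection{Four and five elements}

On four elements, the conic hull of the linearly representable polymatroids
consists of the polymatroids satisfying the Ingleton inequalities \cite{hrsv}.
On five elements the hull was determined in \cite{dfz}. In both cases it is a
polyhedral cone, and each extremal ray contains a polymatroid representable
over the reals. Thus, on at most five elements, a conic combination of
linearly representable polymatroids is entropy-sticky if and only if it is
thin.

On four elements the only cases left undecided are boundary points of the
almost entropic cone which violate an Ingleton inequality. We do not know
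whether, on some ground set, there is an entropy-sticky polymatroid which is
not thin. By Theorem \ref{thm:main} it could not be of characteristic zero.

\end{document}
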